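# Critical dimension for improved estimation in conditionally Gaussian semimartingale regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is observed at discrete times in a conditionally Gaussian semimartingale noise with unknown distribution. Shrinkage estimators of its first $d$ Fourier coefficients are known to outperform least squares, uniformly over the noise, when a bound for the norm of the signal is given. We show that improvement without such a bound is possible if and only if $d>2+c_*\tau$. Here $1+\tau$ is the ratio of the upper and lower noise levels, and $c_*=1.645\ldots$ is an absolute constant given by Dawson's integral. Above this threshold we construct an explicit estimator with a non-asymptotic risk bound. We also study the best local improvement compatible with domination on a ball of normalized radius $R$. It has order $1/\ln R$ at the threshold and equals $R^{d_*-2+o(1)}$ below it, where $d_*\in(1,2)$ is a fractional effective dimension.

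## 1. Introduction

### 1.1. Problem and motivations

This paper concerns the regression model in continuous time

$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,\qquad y_0=0, \tag{1.1}$$

where $S\in L_2[0,1]$ is an unknown $1$-periodic function and $(\xi_t)$ is a square integrable semimartingale with unknown distribution $Q$. The data are

$$(y_{t_l})_{1\le l\le np},\qquad t_l=l/p. \tag{1.2}$$

The least squares estimator of the vector $\theta$ of the first $d$ Fourier coefficients has the form $\widehat\theta=\theta+n^{-1/2}\zeta$. For impulse noises $\zeta$ is not Gaussian. It is, however, often conditionally Gaussian, with a random and unobserved covariance matrix $G$.

For white Gaussian noise, $\widehat\theta$ can be improved on the whole space exactly when $d\ge3$ [14, 9]. For a known covariance matrix, the James–Stein rule works if $\operatorname{tr}G>2\lambda_{\max}(G)$ [4]. Scale mixtures of a fixed Gaussian law were treated in [15, 2], incompletely specified losses in [5], and unknown covariances with an independent Wishart estimate in [3, 7]. Sufficient conditions for non-Gaussian noises, in terms of Stein kernels and zero bias transforms, are given in [6].

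For a random matrix $G$ with unknown law, Pchelintsev [11] proposed to replace the squared norm in the James–Stein rule by the norm itself. This method was carried over to discrete data and to nonparametric models in [10, 12, 13]. Pchelintsev, Pergamenshchikov and Povzun [13] use only the bounds $\operatorname{tr}G-\lambda_{\max}(G)\ge l_*$ and $\mathbf EG\le\varkappa^*I_d$. Their Theorem 4.1 shows that the estimator

$$\Big(1-\frac{\mathbf c_n}{|\widehat\theta|}\Big)\widehat\theta,\qquad \mathbf c_n=\frac{l_*}{n\big(r+\sqrt{d\varkappa^*/n}\big)}, \tag{1.3}$$

reduces the risk by at least $\mathbf c_n^2$ for every $d\ge2$, provided that $\|S\|\le r$.

All the improvement theorems of [10–13] require such a bound on the signal. The radius $r$ enters the estimator, and for very large signals (1.3) is worse than least squares. The classical Stein effect needs no prior information of this kind. We therefore ask whether the bound is a feature of the method or is forced by the model.

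### 1.2. Main contributions

Put

$$\varrho=\frac{l_*}{d-1},\qquad \tau=\frac{\varkappa^*}{\varrho}-1,\qquad c_*=\max_{x>0}\,2x^2\Big(2xe^{-x^2}\!\int_0^xe^{u^2}du-1\Big)=1.645\ldots \tag{1.4}$$

We prove that a single estimator can improve on least squares for all signals and all noises of the family if and only if

$$d>2+c_*\tau. \tag{1.5}$$

The criterion holds for every $n$ and every $p\ge d$. It covers all estimators based on (1.2) and includes the case of equality. When (1.5) fails, we find how fast the attainable improvement vanishes as $r$ grows. The exponent is given by the root $d_*$ of an explicit equation.

The constant $c_*$ comes from rare events. At a large normalized distance $t$ from the origin, James–Stein shrinkage gains an amount proportional to $(d-2)/t^2$. The variance bound allows a Gaussian interference along the signal, with amplitude of order $t$ and probability of order $t^{-2}$. On the same scale, this interference costs up to $c_*\tau/t^2$.

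Two arguments turn this picture into a proof. The first is a sharp, dimension-free inequality showing that no covariance matrix does more harm than a rank one matrix aligned with the signal. The second is a monotonicity formula that applies to arbitrary estimators. It starts from the rotation averaging and the differential inequalities of Stein [14] and Hodges and Lehmann [8], but the inequality obtained here is nonlocal. The role of $d_*$ resembles that of the scaling exponent of a fully nonlinear elliptic operator [1]; no result of that theory is used.

### 1.3. Plan of the paper

Section 2 describes the noise family. Section 3 constructs the improved estimator, and Section 4 states the main results. The Gaussian inequality is established in Section 5, and Section 6 contains the remaining proofs. Two auxiliary lemmas are proved in the Appendix.

## 2. Main conditions

Let $\psi_1,\dots,\psi_p$ be $1$-periodic functions that are constant on the intervals $(t_{l-1},t_l]$ and orthonormal in $L_2[0,1]$. Fix $2\le d\le p$, write $I_n(f)=\int_0^nf\,d\xi$, and for $j\le d$ set

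$$\theta_j=\int_0^1S\psi_j\,dt,\qquad \widehat\theta_j=\frac1n\int_0^n\psi_j\,dy=\theta_j+\frac{\zeta_j}{\sqrt n},\qquad \zeta_j=\frac{I_n(\psi_j)}{\sqrt n}.$$

Given $\varkappa^*>0$ and $l_*>0$, let $\mathcal Q_n$ be the family of all noise distributions satisfying the following two conditions from [13].

**H₁)** *For every $f\in L_2[0,n]$ one has $\mathbf E_QI_n(f)=0$ and $\mathbf E_QI_n^2(f)\le\varkappa^*\int_0^nf^2dt$.*

**H₂)** *Conditionally on some $\sigma$-field $\mathcal G$, the vector $\zeta$ has the law $\mathcal N(0,G)$, and $\operatorname{tr}G-\lambda_{\max}(G)\ge l_*$ a.s.*

The conditional centering is not written in condition H₂) of [13]. It is used in the proof of their Theorem 3.2, so we include it.

These conditions give $\mathbf EG\le\varkappa^*I_d$ and $l_*\le(d-1)\varkappa^*$, so $\tau\ge0$. If $\tau=0$, then $G=\varrho I_d$, which is the classical case. We assume throughout that $\tau>0$.

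**Example 2.1.** Let $w$ be a Brownian motion. Let $\eta\in\mathbb R^d$ be independent of $w$ and conditionally $\mathcal N(0,V)$, where the random matrix $V$ satisfies $\mathbf E\lambda_{\max}(V)\le\tau$. Put

$$\xi_t=\sqrt\varrho\,\Big(w_t+\frac1{\sqrt n}\sum_{j=1}^d\eta_j\int_0^t\psi_j(s)\,ds\Big). \tag{2.1}$$

This is white noise with a random interference in the band of the signal. Condition H₁) follows from Bessel's inequality. Also $\zeta=\sqrt\varrho\,(Z+\eta)$, where $Z\sim\mathcal N(0,I_d)$ is independent of $\eta$. Thus H₂) holds with $G=\varrho(I_d+V)$.

**Example 2.2.** Take the Ornstein–Uhlenbeck noise of [13], driven by a Brownian motion and a compound Poisson process with centered normal jumps. Let $\mathcal G$ be generated by the jump times. For the trigonometric basis, and in the notation of [13], Corollary A.2 and the proof of Proposition 3.1 there give $\varkappa^*=2\varsigma^*$ and $l_*=\underline\varrho(d-6)/2$ for $d\ge d_0$.

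An estimator is any measurable function $\widetilde\theta$ of the data (1.2). Its *gain* is

$$\mathcal D_{Q,S}(\widetilde\theta)=\mathbf E_{Q,S}|\widehat\theta-\theta|^2-\mathbf E_{Q,S}|\widetilde\theta-\theta|^2 .$$

The weighted least squares estimates of $S$ in [13] have their first $d$ weights equal to one. Substituting $\widetilde\theta$ for their first $d$ coefficients lowers the $L_2$ risk by exactly $\mathcal D_{Q,S}(\widetilde\theta)$.

## 3. Improved estimation method

We normalize the problem by setting

$$X=\sqrt{n/\varrho}\;\widehat\theta=m+U,\qquad m=\sqrt{n/\varrho}\;\theta.$$

The vector $U$ is conditionally $\mathcal N(0,\Sigma)$ with $\Sigma=G/\varrho$, and

$$\operatorname{tr}\Sigma-\lambda_{\max}(\Sigma)\ge d-1,\qquad \mathbf E\Sigma\le(1+\tau)I_d. \tag{3.1}$$

For an estimator $\widetilde\theta=\sqrt{\varrho/n}\,(X-h(X))$ with finite risk,

$$\frac n\varrho\,\mathcal D_{Q,S}(\widetilde\theta)=2\,\mathbf E\,U\cdot h(X)-\mathbf E|h(X)|^2. \tag{3.2}$$

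We call this quantity the normalized gain of $h$.

For $1<\beta\le2$, let $f_\beta(u)=C_\beta u^{\beta/2-1}e^{-u/2}$ be the $\chi^2_\beta$ density, where $C_\beta^{-1}=2^{\beta/2}\Gamma(\beta/2)$. Define

$$k(\beta,v)=\int_0^v(u-1)\Big(1-\frac uv\Big)^{(1-\beta)/2}f_\beta(u)\,du,\qquad c(\beta)=\sup_{v>0}k(\beta,v). \tag{3.3}$$

By Lemma A.1, the supremum is attained, the function $c$ is continuous and nondecreasing, and

$$\beta-1<c(\beta)\le2(\beta-1)\le\beta,\qquad c(2)=c_*>1.6. \tag{3.4}$$

For $b>0$ we put

$$\langle x\rangle=\sqrt{b^2+|x|^2},\qquad h_\beta(x)=\frac{x}{\langle x\rangle^\beta},\qquad \Lambda(\beta)=d-\beta-\tau c(\beta),\qquad L_\beta=\frac{60}{c(\beta)-\beta+1}.$$

These fields interpolate between the correction in (1.3), which corresponds to $\beta=1$, and that of Stein [14], which has $\beta=2$.

**Proposition 3.1.** *For all $Q\in\mathcal Q_n$, $m\in\mathbb R^d$, $1<\beta\le2$ and $b>0$,*

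$$\mathbf E\,U\cdot h_\beta(X)\ge\frac{\Lambda(\beta)}{\langle m\rangle^{\beta}}+\frac{(\beta+\tau c(\beta))b^2-L_\beta d^2(1+\tau)}{\langle m\rangle^{\beta+2}}, \tag{3.5}$$

$$\mathbf E|h_\beta(X)|^2\le\Big(1+\frac{3(1+\tau)}{b^2}\Big)\langle m\rangle^{2-2\beta}. \tag{3.6}$$

When (1.5) holds, we define

$$\theta^*=\Big(1-\frac{\varrho\,(d-2-c_*\tau)}{n|\widehat\theta|^2+100\varrho d^2}\Big)\widehat\theta. \tag{3.7}$$

**Theorem 3.2.** *If $d>2+c_*\tau$, then for every $S\in L_2[0,1]$*

$$\inf_{Q\in\mathcal Q_n}\mathcal D_{Q,S}(\theta^*)\ge\frac{0.99\,\varrho^2(d-2-c_*\tau)^2}{n\,(n\|S\|^2+100\varrho d^2)}. \tag{3.8}$$

**Proof.** The estimator (3.7) corresponds to $h=\Lambda(2)h_2$ with $b=10d$. By (3.4) we have $L_2\le100$, so the last term in (3.5) is nonnegative. Since $d\ge3$ and $1+\tau<d$, the first factor in (3.6) is at most $1.01$. Hence (3.2) is at least $0.99\,\Lambda^2(2)\langle m\rangle^{-2}$. It remains to use $|\theta|\le\|S\|$. □

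**Remark 3.1.** Let $\varrho$, $\tau$ and $r$ be fixed, and let $d\to\infty$ with $d^2=o(n)$. At $\|S\|=r$, the bound (3.8) is then equivalent to $0.99\,\mathbf c_n^2$. Thus one estimator, which does not use $r$, nearly reproduces the guarantee of (1.3) for every fixed radius.

**Remark 3.2.** Condition (1.5) holds whenever $l_*\ge c_*\varkappa^*$. In Example 2.2 it is enough that $d\ge\max(d_0,\,6+4c_*\varsigma^*/\underline\varrho)$.

## 4. Main results

### 4.1. Critical dimension

**Theorem 4.1.** *An estimator $\widetilde\theta$ with $\mathcal D_{Q,S}(\widetilde\theta)>0$ for all $Q\in\mathcal Q_n$ and all $S$ exists if and only if $d>2+c_*\tau$.*

*Moreover, if $d\le2+c_*\tau$ and $\mathcal D_{Q,S}(\widetilde\theta)\ge0$ for all $Q\in\mathcal Q_n$ and all $S$, then $\widetilde\theta=\widehat\theta$ for Lebesgue almost all values of the data (1.2).*

**Remark 4.1.** If $G$ is nonrandom, then $\operatorname{tr}G-2\lambda_{\max}(G)\ge\varrho(d-2-\tau)$. By [4], a single James–Stein rule then serves all Gaussian noises in $\mathcal Q_n$ as soon as $d>2+\tau$. So in the range $2+\tau<d\le2+c_*\tau$, the Stein effect is destroyed solely by the randomness of $G$. For $\tau=10$ this range is $13\le d\le18$.

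**Remark 4.2.** The negative results use only the noises (2.1). Therefore Theorems 4.1 and 4.2 remain valid for the smaller family of [11], defined by $\lambda_{\min}(G)\ge\varrho$ and $\mathbf E\lambda_{\max}(G)\le\varkappa^*$. We do not claim that (1.5) is necessary for the Ornstein–Uhlenbeck subfamily alone.

### 4.2. Improvement rates

The function $\Lambda$ is continuous and strictly decreasing, and $\Lambda(1+)=d-1>0$. Hence, if $d\le2+c_*\tau$, there is a unique $d_*\in(1,2]$ such that

$$d_*+\tau\,c(d_*)=d. \tag{4.1}$$

We call $d_*$ the *effective dimension*. It equals $2$ exactly at the threshold.

Let $\Xi_n(r)$ be the set of estimators with nonnegative gain for all $Q\in\mathcal Q_n$ and all $\|S\|\le r$. We measure the improvement that they can guarantee for weak signals by

$$\mathcal I_n(r)=\frac n\varrho\ \sup_{\widetilde\theta\in\Xi_n(r)}\ \inf_{Q\in\mathcal Q_n}\ \inf_{\|S\|^2\le\varrho/n}\mathcal D_{Q,S}(\widetilde\theta).$$

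Above the threshold, Theorem 3.2 bounds $\mathcal I_n(r)$ away from zero, uniformly in $n$ and $r$. The next theorem covers the remaining cases.

**Theorem 4.2.** *Let $R=r\sqrt{n/\varrho}$. There are constants $C$ and $R_0$, depending only on $d$ and $\tau$, such that for $R\ge R_0$*

$$\frac{1}{C\ln R}\le\mathcal I_n(r)\le\frac{C}{\ln R}\qquad\text{if } d=2+c_*\tau,$$

$$\frac{1}{C\,R^{2-d_*}}\le\mathcal I_n(r)\le C\Big(\frac{\sqrt{\ln R}}{R}\Big)^{2-d_*}\qquad\text{if } d<2+c_*\tau.$$

**Remark 4.3.** Below the threshold and for fixed $r$, the best gain for weak signals is therefore $n^{-2+d_*/2+o(1)}$. The theorem determines the exponent, but not the exact logarithmic factor. By (3.2), the gain of (1.3) is $O(n^{-3/2})$, which corresponds to the value $d_*=1$. From (3.4) and (4.1),

$$1+\frac{d-1}{1+2\tau}\le d_*<1+\frac{d-1}{1+\tau}.$$

So for this criterion the rate of (1.3) can always be improved by a power of $n$, although not uniformly in $\tau$.

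## 5. A sharp inequality for Gaussian vectors

In this section $\Sigma$ is an arbitrary nonrandom nonnegative definite matrix.

**Proposition 5.1.** *Let $U\sim\mathcal N(0,\Sigma)$, $1<\beta\le2$, $b>0$ and $b^2+|m|^2=1$. Put $\sigma=m^\top\Sigma m$, $\bar\sigma=\operatorname{tr}\Sigma$ and $J=\mathbf E\,U\cdot h_\beta(m+U)$. Then*

$$J\ge-c(\beta)\,\sigma \tag{5.1}$$

*and*

$$J\ge\bar\sigma-\beta\sigma-60\bar\sigma^2. \tag{5.2}$$

**Proof.** We may assume that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Set $m_0=b$, $\lambda_0=0$ and

$$A(s)=\sum_{j=0}^d\frac{m_j^2}{1+s\lambda_j},\qquad \Delta(s)=\prod_{j=0}^d(1+s\lambda_j),\qquad P(s)=\mathbf Ee^{-s\langle m+U\rangle^2/2}=\frac{e^{-sA(s)/2}}{\sqrt{\Delta(s)}}.$$

Under the law tilted by $e^{-s\langle m+U\rangle^2/2}$, the coordinate $m_j+U_j$ is normal with mean $m_j/(1+s\lambda_j)$ and variance $\lambda_j/(1+s\lambda_j)$. Since $x^{-\beta/2}=C_\beta\int_0^\infty s^{\beta/2-1}e^{-sx/2}ds$, we obtain

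$$J=C_\beta\int_0^\infty s^{\beta/2-1}\Big(\frac{\dot\Delta}{\Delta}+s\dot A\Big)P\,ds, \tag{5.3}$$

where a dot denotes $d/ds$.

The product $\Delta A$ is a polynomial with nonnegative coefficients, equal to one at zero. Hence $\dot\Delta/\Delta\ge-\dot A/A$, and $W=(\Delta A)^{-1/2}$ is nonincreasing with values in $(0,1]$.

We now pass to the variable $u=sA(s)$. Since $\dot u=\sum_jm_j^2(1+s\lambda_j)^{-2}\ge b^2$, this is a smooth change of variable on $[0,\infty)$. From now on $A$ and $W$ are regarded as functions of $u$. We have

$$-A'(u)=\frac{\sum_j\lambda_jm_j^2(1+s\lambda_j)^{-2}}{\sum_jm_j^2(1+s\lambda_j)^{-2}}.$$

This is a weighted mean of the $\lambda_j$. Its derivative in $s$ is the covariance of $\lambda_j$ and $-2\lambda_j/(1+s\lambda_j)$ under the same weights, which is nonpositive. Thus $A$ is convex and nonincreasing in $u$, with $A(0)=1$ and $A'(0)=-\sigma$.

Put $q=(3-\beta)/2\in[1/2,1)$ and $B=A^q/q$. Then

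$$C_\beta s^{\beta/2-1}P\cdot\Big(-\frac{\dot A}A\Big)\,ds=f_\beta(u)\,W(u)\,|B'(u)|\,du,\qquad s\dot A=u\,\frac{\dot A}{A}. \tag{5.4}$$

Using (5.3) and the inequality $(u-1)(W(u)-W(1))\le0$, we get

$$-J\le\int_0^\infty(u-1)f_\beta W|B'|\,du\le W(1)\int_0^\infty(u-1)f_\beta|B'|\,du. \tag{5.5}$$

As a function of $s$, $A$ is rational and has a positive limit at infinity. So $B$ is analytic in $1/u$ near $u=\infty$, and $B''(u)=O(u^{-3})$. Lemma A.2 now gives a positive measure $\nu$ of total mass $|B'(0)|=\sigma$ such that

$$|B'(u)|=\int_{(u,\infty)}(1-u/v)^{(1-\beta)/2}\,\nu(dv).$$

The last integral in (5.5) therefore equals $\int k(\beta,v)\,\nu(dv)\le c(\beta)\sigma$. This proves (5.1).

For (5.2), write $J=J_1-J_2$ according to the two terms in (5.3). We have $\dot\Delta/\Delta\ge\bar\sigma/(1+s\bar\sigma)\ge\bar\sigma e^{-s\bar\sigma}$, and Jensen's inequality gives $P\ge e^{-s(1+\bar\sigma)/2}$. Thus

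$$J_1\ge\bar\sigma(1+3\bar\sigma)^{-\beta/2}\ge\bar\sigma-3\bar\sigma^2.$$

By (5.4), $J_2\le\int_0^\infty uf_\beta|B'|\,du$, which vanishes if $\sigma=0$. Let $\sigma>0$. For $u\le1/(2\sigma)$, the convexity of $A$ gives

$$|B'(u)|\le\sigma(1-\sigma u)^{-1/2}\le\sigma(1+\sigma u).$$

For $u>1/(2\sigma)$ we have $uf_\beta(u)\le24\sigma^2$, because $u^3f_\beta(u)\le4(3/e)^3<6$. Moreover, $\int|B'|\,du\le1/q\le2$. Consequently,

$$J_2\le\beta\sigma+\beta(\beta+2)\sigma^2+48\sigma^2\le\beta\sigma+56\sigma^2.$$

Since $\sigma\le\bar\sigma$, this yields (5.2). □

**Remark 5.1.** The constant in (5.1) is optimal. Take $\Sigma=mm^\top/v$ and let $b\to0$. Then $J/\sigma\to-k(\beta,v)$ by (A.1) and (A.2).

## 6. Proofs

### 6.1. Proof of Proposition 3.1

Write $c=c(\beta)$ and $z=|m|^2/\langle m\rangle^2$. Conditionally on $\mathcal G$, we apply Proposition 5.1 after dividing $b$, $m$ and $U$ by $\langle m\rangle$. In this application

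$$\bar\sigma=\frac{\operatorname{tr}\Sigma}{\langle m\rangle^2},\qquad\sigma=\frac{m^\top\Sigma m}{\langle m\rangle^4},\qquad \mathbf E\big(U\cdot h_\beta(X)\mid\mathcal G\big)=\langle m\rangle^{2-\beta}J.$$

By (3.4), $0\le\beta-c<1$. Hence $J_0=\bar\sigma-(\beta-c)\sigma$ satisfies $J_0\ge(c-\beta+1)\bar\sigma$, and (5.1)–(5.2) give

$$J+c\sigma\ge(J_0-60\bar\sigma^2)_+\ge J_0\,(1-L_\beta\bar\sigma)_+.$$

The first inequality in (3.1) implies $\lambda_{\max}(\Sigma)\ge1$. Therefore

$$\langle m\rangle^2J_0\ge d-1+\big(1-(\beta-c)z\big)\lambda_{\max}(\Sigma)\ge d-(\beta-c)z.$$

The right-hand side lies in $(0,d]$, so

$$\langle m\rangle^2(J+c\sigma)\ge d-(\beta-c)z-dL_\beta\bar\sigma.$$

By (3.1), $\langle m\rangle^2\,\mathbf E\sigma\le(1+\tau)z$ and $\langle m\rangle^2\,\mathbf E\bar\sigma\le d(1+\tau)$. Taking expectations, we find

$$\langle m\rangle^2\,\mathbf EJ\ge d-(\beta+\tau c)z-L_\beta d^2(1+\tau)\langle m\rangle^{-2}.$$

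Substituting $z=1-b^2/\langle m\rangle^2$ gives (3.5).

To prove (3.6), put $x_0=\langle m\rangle\ge b$. For all real $x$,

$$\frac1{\max(b,x)^{2}}\le\frac1{x_0^2}-\frac{2(x-x_0)}{x_0^3}+\frac{3(x-x_0)^2}{b^2x_0^2}.$$

Indeed, for $x\ge b$ the difference between $x^{-2}$ and the first two terms equals $(x-x_0)^2(x_0+2x)/(x_0^3x^2)$. For $x\le b$ the right-hand side is decreasing in $x$.

By the Cauchy–Schwarz inequality, $\langle X\rangle\ge\max(b,\,x_0+m\cdot U/x_0)$. The variable $m\cdot U/x_0$ is centered and has variance at most $1+\tau$. Hence

$$\mathbf E\langle X\rangle^{-2}\le\big(1+3(1+\tau)b^{-2}\big)\langle m\rangle^{-2}.$$

Since $|h_\beta(X)|^2\le\langle X\rangle^{-2(\beta-1)}$, Jensen's inequality gives (3.6). □

### 6.2. A bound for arbitrary estimators

Assume that $d\le2+c_*\tau$. Put $\varepsilon_R=1/\ln R$ if $d_*=2$, and $\varepsilon_R=(\sqrt{\ln R}/R)^{2-d_*}$ otherwise. Let $\mathcal B_t$ be the ball of radius $t$ centered at zero in $\mathbb R^d$. Constants $C$, and the meaning of "large $R$", depend only on $d$ and $\tau$.

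**Proposition 6.1.** *Let $X=m+Z+\eta$. Suppose that a measurable function $h$ has nonnegative normalized gain for all $|m|\le R$ and all $\eta$ from Example 2.1. Then $H(m)=\mathbf Eh(m+Z)$ is smooth, and the normalized gain for $\eta=0$ equals*

$$2\operatorname{div}H(m)-\mathbf E|h(m+Z)|^2. \tag{6.1}$$

*Moreover, for large $R$,*

$$\int_{\mathcal B_1}\operatorname{div}H(m)\,dm\le C\varepsilon_R. \tag{6.2}$$

**Proof.** A nonnegative gain implies $\mathbf E|h(X)|^2\le4\mathbf E|Z+\eta|^2\le4d(1+\tau)$. Taking $m=0$ and $\eta\sim\mathcal N(0,\tau I_d)$, we see that

$$\int|h(x)|^2e^{-|x|^2/(2+2\tau)}dx<\infty.$$

Thus $H$ is smooth on $\mathbb R^d$, and $\mathbf E\,Z\cdot h(m+Z)=\operatorname{div}H(m)$. This gives (6.1). In particular, $\operatorname{div}H\ge0$ on $\mathcal B_R$.

*Step 1. Averaging.* Let $\ell\ge1$ and $t_0=3\ell$, with $t_0^2\ge2\tau v$, where $v$ is a fixed number such that $k(d_*,v)=c(d_*)$. The value of $\ell$ is chosen in Step 3, and until then the constants $C$ do not depend on it. We take $R\ge8\ell$.

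Let $\bar h(x)$ be the average of $O^\top h(Ox+\alpha)$, where $O$ is a Haar distributed orthogonal matrix and $\alpha$ is independent and uniform on $\mathcal B_\ell$. The class of vectors $\eta$ is rotation invariant and the loss is convex. Hence $\bar h$ has nonnegative gain for $|m|\le R/2$.

Put $\bar H(m)=\mathbf E\bar h(m+Z)$. Conditioning on $\eta$ in (3.2), we obtain for $|m|\le R/2$

$$\mathbf E\big[\operatorname{div}\bar H(m+\eta)+\eta\cdot\bar H(m+\eta)\big]\ge\tfrac12\mathbf E|\bar H(m+\eta)|^2,\qquad \mathbf E|\bar H(m+\eta)|^2\le C. \tag{6.3}$$

Both terms in the brackets are integrable. By equivariance, $\bar H(te)=\Phi(t)e$ for unit vectors $e$, where $\Phi$ is smooth and odd. For $\eta=0$, (6.3) reads

$$\Phi'(t)+\frac{d-1}t\Phi(t)\ge\frac12\Phi^2(t),\qquad0<t\le R/2. \tag{6.4}$$

So $\varphi=t^{d-1}\Phi$ is nonnegative and nondecreasing on this interval. Where it is positive, $(-1/\varphi)'\ge t^{1-d}/2$. Integration over $[t,2t]$ gives

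$$0\le\Phi(t)\le2^d/t,\qquad0<t\le R/4. \tag{6.5}$$

Let $\alpha_t$ be uniform on $\mathcal B_t$ and independent of $\alpha$. By the divergence theorem, $d\,\Phi(t)/t=\mathbf E\operatorname{div}H(\alpha_t+\alpha)$.

For $t\le\ell$, the density of $\alpha_t+\alpha$ is supported in $\mathcal B_{2\ell}$ and is at most $1/|\mathcal B_\ell|$. For $t=t_0$, it is supported in $\mathcal B_{4\ell}$ and equals $1/|\mathcal B_{3\ell}|$ on $\mathcal B_{2\ell}$. Thus $\Phi(t)/t\le3^d\Phi(t_0)/t_0$ for $t\le\ell$. The same bound holds for $\ell\le t\le t_0$, by the monotonicity of $\varphi$. Consequently,

$$\int_0^{t_0}\Phi(t)\frac{dt}t\le3^d\Phi(t_0),\qquad\int_{\mathcal B_1}\operatorname{div}H\,dm\le\frac{d\,|\mathcal B_{t_0}|}{t_0}\,\Phi(t_0). \tag{6.6}$$

It remains to bound $\Phi(t_0)$.

*Step 2. A rare interference.* Write $\beta=d_*$ and let $Y\sim\mathcal N(1,1/v)$. Note that $v>1$, because $k(\beta,v)>0$.

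For $m=te$ with $t_0\le t\le R/2$, take $\eta=t(Y-1)e$ with probability

$$\epsilon=\frac{\tau v}{t^2+v}\le\frac12,$$

and $\eta=0$ otherwise. This choice is allowed, since $\mathbf E\lambda_{\max}(V)=\epsilon t^2/v\le\tau$. The contribution of the rare event to the left-hand side of the first inequality in (6.3) is

$$\epsilon\,\mathbf E\Big[\Phi'(tY)+(d-1)\frac{\Phi(tY)}{tY}+t(Y-1)\Phi(tY)\Big].$$

The last two terms are integrable, because $\Phi$ is smooth and odd and $\mathbf E\Phi^2(tY)<\infty$. Hence so is the first, and Gaussian integration by parts gives $\mathbf E\Phi'(tY)=(v/t)\,\mathbf E(Y-1)\Phi(tY)$. Also $\epsilon(t+v/t)=\tau v/t$. Since the left-hand side of (6.4) is nonnegative, we arrive at

$$t\Phi'(t)+(d-1)\Phi(t)-\tau v\,\mathbf E(1-Y)\Phi(tY)+\epsilon(d-1)\mathbf E\frac{\Phi(tY)}Y\ge\frac t4\Phi^2(t). \tag{6.7}$$

Next we remove the values of $\Phi$ that are not controlled by (6.5). Put

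$$\Phi_0(u)=\Phi(u)\mathbf 1_{\{|u|\le R/4\}},\qquad T=\frac{R}{32\sqrt{\ln R}}.$$

Let $R$ be large, $t_0\le t\le T$ and $|u|>R/4$. Then

$$(u/t-1)^2-(2u/R-1)^2\ge(u/R)^2\big[(32\sqrt{\ln R}-4)^2-36\big]\ge32\ln R.$$

So the density of $tY$ at $u$ is at most $R^{-15}$ times that of $RY/2$. The second bound in (6.3), used at $t=R/2$, gives $\mathbf E\Phi^2(RY/2)\le CR^2$. Thus $\mathbf E(\Phi-\Phi_0)^2(tY)\le CR^{-13}$. By the Cauchy–Schwarz inequality, replacing $\Phi$ by $\Phi_0$ in (6.7) causes an error of at most $CR^{-6}$ on $[t_0,T]$.

*Step 3. A monotonicity formula.* Put $\Psi(t)=t^{\beta-1}\Phi_0(t)$ for $t>0$. This function is bounded, and $0\le\Psi(t)\le2^dt^{\beta-2}$. Let $g_v$ be the kernel defined in Section A.1. By (4.1) and (A.2),

$$d-\beta=\tau\int_0^\infty y^{1-\beta}g_v(y)\,dy.$$

Multiplying (6.7) by $t^{\beta-1}$ and using (A.1), we find that on $[t_0,T]$

$$t\Psi'(t)+\tau\int_0^\infty\big(\Psi(t)-\Psi(ty)\big)y^{1-\beta}g_v(y)\,dy\ge\frac{t^{2-\beta}}4\Psi^2(t)-Ct^{\beta-3}\,\mathbf E\frac{\Phi_0(tY)}Y-CR^{-5}. \tag{6.8}$$

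The left-hand side equals $tF'(t)$ almost everywhere, where $F$ is the absolutely continuous function

$$F(t)=\Psi(t)+\tau\int_0^\infty y^{1-\beta}g_v(y)\int_{ty}^t\Psi(u)\frac{du}u\,dy=\Psi(t)+\int_0^\infty\Psi(tx)K(x)\frac{dx}x.$$

The second form follows from Fubini's theorem, with

$$K(x)=\tau\int_0^xy^{1-\beta}g_v(y)\,dy\quad(x\le1),\qquad K(x)=-\tau\int_x^\infty y^{1-\beta}g_v(y)\,dy\quad(x>1).$$

The key fact is that $K\ge0$. The kernel $g_v$ changes sign once, from plus to minus, at a point of $(0,1)$. This settles the case $x>1$. On $(0,1]$ the function $K$ starts from zero, increases, and then decreases to $K(1)\ge\tau c(\beta)>0$.

Furthermore, $K(x)\le Cx^{3-\beta}$ for $x\le1$, and $K$ has Gaussian decay at infinity. Hence

$$\Psi(t)\le F(t)\le Ct^{\beta-2}. \tag{6.9}$$

For $y\ge1$ we have $-g_v(y)\ge C^{-1}(y-1)e^{-v(y-1)^2/2}$. Integration over $[x,2x]$ gives

$$K(x)\ge C^{-1}x^{1-\beta}e^{-v(x-1)^2/2},\qquad x>1. \tag{6.10}$$

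Put $F^*(t)=\max_{[t_0,t]}F$. We claim that

$$\mathbf E\frac{\Phi_0(tY)}Y\le C\int_0^\infty\Phi_0(tx)e^{-v(x-1)^2/2}\frac{dx}x\le Ct_0^{1-\beta}F^*(t).$$

Indeed, the range $tx\le t_0$ contributes at most $3^dt_0^{1-\beta}\Psi(t_0)$ to the integral, by (6.6). The range $t_0<tx\le t$ contributes at most $F^*(t)\int_{t_0}^\infty u^{-\beta}du$. The range $x>1$ contributes at most $Ct^{1-\beta}F(t)$, by (6.10).

Thus (6.8) gives

$$F'(t)\ge\tfrac14t^{1-\beta}\Psi^2(t)-\delta(t)F^*(t)-CR^{-5},\qquad\delta(t)=Ct_0^{1-\beta}t^{\beta-4}.$$

We have $\int_{t_0}^\infty\delta\,dt\le Ct_0^{-2}$, and we now fix $\ell$ so large that this integral is at most $1/2$. Integrating from a point where $F^*(t)$ is attained up to $t$, we get $F^*(t)\le2F(t)+CR^{-4}$. It follows that, for large $R$, the positive function

$$M(t)=F(t)\exp\Big(2\int_{t_0}^t\delta(u)\,du\Big)+tR^{-3}$$

satisfies on $[t_0,T]$

$$M'(t)\ge\tfrac14t^{1-\beta}\Psi^2(t)\quad\text{a.e.},\qquad F\le M\le3F+R^{-2}. \tag{6.11}$$

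*Step 4. Conclusion.* If $\beta<2$, then (6.9) and (6.11) give

$$\Psi(t_0)\le M(t_0)\le M(T)\le CT^{\beta-2}\le C\varepsilon_R.$$

Now let $\beta=2$, so that $\Psi\le2^d$. Take $t_0\le s<t\le T$ and put $\lambda=\ln(t/s)$. For every $x>0$,

$$\int_s^t\Psi(ux)\frac{du}u\le\int_s^t\Psi(u)\frac{du}u+2^d|\ln x|.$$

Also $\int_0^\infty(1+|\ln x|)K(x)\,dx/x<\infty$. Therefore (6.11) and the Cauchy–Schwarz inequality yield, for some constant $C_1\ge1$,

$$\lambda M(s)\le\int_s^tM(u)\frac{du}u\le C\int_s^t\Psi(u)\frac{du}u+C\le C_1\sqrt{\lambda\,(M(t)-M(s))}+C_1.$$

For $\lambda=4C_1^2/M(s)$ this forces $M(t)\ge2M(s)$. If $\ln(T/t_0)\ge8C_1^2/M(t_0)$, the doubling could be repeated indefinitely inside $[t_0,T]$. This is impossible, because $M$ is bounded. Hence

$$\Psi(t_0)\le M(t_0)\le\frac{8C_1^2}{\ln(T/t_0)}\le C\varepsilon_R.$$

In both cases (6.2) follows from (6.6). □

### 6.3. Proof of Theorem 4.1

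Sufficiency is Theorem 3.2. Necessity follows from the second assertion, which we now prove.

Restrict the model to the signals $S=\sum_{j\le d}\theta_j\psi_j$ and the noises (2.1). Project the vector of increments of the data orthogonally onto the span of the vectors $(\psi_j(t_l))_{l\le np}$, $j\le d$. This projection is a one-to-one function of $X=m+Z+\eta$. The residual is Gaussian, is independent of $X$, and has a law that does not depend on $\theta$ or on $Q$.

Averaging $\widetilde\theta$ over the residual gives an estimator $\sqrt{\varrho/n}\,(X-h(X))$. It is defined for almost every $X$, since the risk of $\widetilde\theta$ is finite for $S=0$ and $\eta=0$. By Jensen's inequality, its risk in the restricted model is at most that of $\widetilde\theta$.

Proposition 6.1 therefore applies for every $R$. By (6.1) and (6.2),

$$\int_{\mathcal B_1}\mathbf E|h(m+Z)|^2\,dm\le2C\varepsilon_R\longrightarrow0\qquad\text{as }R\to\infty.$$

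So $h=0$ almost everywhere. For $S=0$ and $\eta=0$, the gain of $\widetilde\theta$ is then $-\mathbf E|\widetilde\theta-\widehat\theta|^2$. Since this gain is nonnegative, $\widetilde\theta=\widehat\theta$ almost surely. The law of the data in this case is equivalent to Lebesgue measure, which completes the proof. □

### 6.4. Proof of Theorem 4.2

For the upper bounds, apply the reduction of Section 6.3 to $\widetilde\theta\in\Xi_n(r)$. The resulting function $h$ satisfies the assumptions of Proposition 6.1. By (6.1) and (6.2), its normalized gain for $\eta=0$ has mean at most $C\varepsilon_R$ over $m\in\mathcal B_1$. Hence $\mathcal I_n(r)\le C\varepsilon_R$.

For the lower bounds we use Proposition 3.1. Given $\beta_0>1$, we can choose $b$ so that for all $\beta\in[\beta_0,2]$

$$\mathbf E\,U\cdot h_\beta(X)\ge\Lambda(\beta)\langle m\rangle^{-\beta}+\langle m\rangle^{-\beta-2},\qquad\mathbf E|h_\beta(X)|^2\le2\langle m\rangle^{2-2\beta}. \tag{6.12}$$

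Put $\bar R=\sqrt{R^2+b^2}$. Then $z=\langle m\rangle/\bar R\le1$ whenever $\|S\|\le r$.

First let $d_*<2$. Fix $\gamma$ with $\max(1,2d_*-2)<\gamma<d_*$, take $\beta_0=\gamma$, and set

$$h=a\big(\bar R^{\,d_*-2}h_{d_*}+\bar R^{\,\gamma-2}h_\gamma\big),\qquad a=\Lambda(\gamma)/4>0.$$

Since $\Lambda(d_*)=0$ and $4-2\gamma\ge4-2d_*\ge2-\gamma$, the bounds (6.12) give

$$2\,\mathbf E\,U\cdot h(X)\ge8a^2\langle m\rangle^{-2}z^{2-\gamma}+2a\bar R^{\,d_*-2}\langle m\rangle^{-d_*-2},$$

$$\mathbf E|h(X)|^2\le4a^2\langle m\rangle^{-2}\big(z^{4-2d_*}+z^{4-2\gamma}\big)\le8a^2\langle m\rangle^{-2}z^{2-\gamma}.$$

So the normalized gain is at least $2a\bar R^{\,d_*-2}\langle m\rangle^{-d_*-2}$. This is positive for $|m|\le R$, and it is at least $C^{-1}R^{d_*-2}$ for $|m|\le1$.

Now let $d_*=2$. Take $\beta_0=3/2$, $\gamma=2-1/(2\ln\bar R)$, $a=(2-\gamma)/2$ and $h=ah_\gamma$. Since $c$ is nondecreasing and $\Lambda(2)=0$, we have $\Lambda(\gamma)\ge2a$. Also $\langle m\rangle^{2-\gamma}\le\sqrt e<2$ for $|m|\le R$. By (6.12),

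$$2\,\mathbf E\,U\cdot h(X)\ge4a^2\langle m\rangle^{-\gamma}+2a\langle m\rangle^{-\gamma-2},\qquad\mathbf E|h(X)|^2\le4a^2\langle m\rangle^{-\gamma}.$$

The normalized gain is again positive for $|m|\le R$, and it is at least $1/(C\ln R)$ for $|m|\le1$. □

## A. Appendix

### A.1. Properties of the function $c(\beta)$

For $y>0$ define

$$g_v(y)=\frac{v^{3/2}}{\sqrt{2\pi}}\Big[(1-y)e^{-v(y-1)^2/2}-(1+y)e^{-v(y+1)^2/2}\Big]=\sqrt{\frac2\pi}\,v^{3/2}e^{-v(1+y^2)/2}\big(\sinh vy-y\cosh vy\big).$$

If $Y\sim\mathcal N(1,1/v)$ and $\Phi$ is odd with $\mathbf E\Phi^2(Y)<\infty$, then

$$v\,\mathbf E(1-Y)\Phi(Y)=\int_0^\infty\Phi(y)g_v(y)\,dy. \tag{A.1}$$

Clearly $g_v(y)=O(y)$ at zero. The kernel has the sign of the strictly concave function $\tanh(vy)-y$. So there is $y_v\in[0,1)$ such that $g_v>0$ on $(0,y_v)$ and $g_v<0$ on $(y_v,\infty)$.

**Lemma A.1.** *Let $1<\beta\le2$, $a=(\beta-1)/2$, $x=v/2$ and $\pi_j=e^{-x}x^j/j!$. Then*

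$$k(\beta,v)=\int_0^\infty y^{1-\beta}g_v(y)\,dy=(\beta-1)\,x^{\beta/2}\sum_{j\ge0}\frac{\Gamma(j-a)}{\Gamma(j+1/2)}\,\pi_j. \tag{A.2}$$

*The supremum in (3.3) is attained, the function $c$ is continuous and nondecreasing, and (3.4) holds.*

**Proof.** The substitution $u=v(1-s)$ in (3.3) gives

$$k(\beta,v)=\frac{x^{\beta/2}e^{-x}}{\Gamma(\beta/2)}\int_0^1\big(2x(1-s)-1\big)s^{-a}(1-s)^{a-1/2}e^{xs}\,ds.$$

Expand $e^{xs}$ and evaluate the beta integrals. The coefficient of $x^{\beta/2}\pi_j$ is

$$\frac{j\beta\,\Gamma(j-a)-\Gamma(j+1-a)}{\Gamma(j+3/2)}=\frac{2a\,\Gamma(j-a)}{\Gamma(j+1/2)}.$$

On the other hand, expanding the hyperbolic functions gives

$$\int_0^\infty y^{1-\beta}g_v(y)\,dy=\frac{2x^{\beta/2}e^{-x}}{\sqrt\pi}\sum_{j\ge0}\frac{(4x)^j}{(2j)!}\big(j\,\Gamma(j-a)-\Gamma(j+1-a)\big).$$

The last factor equals $a\Gamma(j-a)$, and $(2j)!=4^jj!\,\Gamma(j+1/2)/\sqrt\pi$. This proves (A.2).

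We have $k(\beta,v)<0$ for $v\le1$. As $v\to\infty$, expand $(1-u/v)^{-a}$ on $u\le v/2$; the rest of the integral in (3.3) is exponentially small. Uniformly in $\beta$,

$$k(\beta,v)=\beta-1+\frac{a\beta(\beta+1)}v+O(v^{-2}).$$

Thus $k$ extends continuously to $(1,2]\times[1,\infty]$. It follows that $c$ is continuous, that $c(\beta)>\beta-1$, and that the supremum is attained at a finite $v$.

Let $k(\beta,v)=c(\beta)$ and $\beta<\gamma\le2$. Then $y_v>0$, and $(y^{\beta-\gamma}-y_v^{\beta-\gamma})g_v(y)\ge0$ for all $y>0$. By (A.2), $k(\gamma,v)\ge y_v^{\beta-\gamma}c(\beta)\ge c(\beta)$. So $c$ is nondecreasing.

We turn to the upper bound in (3.4). The term $j=0$ in (A.2) is negative. For $j\ge1$, the log-convexity of $\Gamma$ gives $\Gamma(j-a)/\Gamma(j+1/2)\le(j-1/2)^{-\beta/2}$. By Jensen's inequality,

$$k(\beta,v)\le(\beta-1)\,\Upsilon^{\beta/2},\qquad \Upsilon=\sum_{j\ge1}\frac{x\pi_j}{j-1/2}=\sum_{i\ge2}\frac{2i}{2i-3}\,\pi_i.$$

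Keeping only the terms with $i\le5$ in $2\sum_i\pi_i-\Upsilon$, we get

$$e^x(2-\Upsilon)\ge2+2x-x^2+\frac{x^4}{60}+\frac{x^5}{210}.$$

The inequality of arithmetic and geometric means gives $2+x^4/60\ge x^2/3$ and $2x+x^5/210\ge2x^2/3$. Hence $\Upsilon\le2$ and $c(\beta)\le2(\beta-1)$.

Finally, the substitution $u=v(1-y^2)$ and an integration by parts give

$$k(2,v)=v\Big(v\int_0^1e^{-v(1-y^2)/2}dy-1\Big),$$

so $c(2)$ is the constant $c_*$ in (1.4). By (A.2),

$$k(2,8)=8e^{-4}\sum_{j\ge0}\frac{4^j}{j!\,(2j-1)}.$$

The terms with $j\le7$ already give more than $1.6$, and the remaining terms are positive. □

### A.2. A property of convex functions

The next lemma combines Abel's inversion formula with a comparison by tangent lines.

**Lemma A.2.** *Let $A\in C^2[0,\infty)$ be positive, nonincreasing and convex. Let $0<q<1$ and $B=A^q/q$, and assume that $B''(u)=O(u^{-3})$. Then there is a positive measure $\nu$ on $(0,\infty)$ such that*

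$$-B'(u)=\int_{(u,\infty)}(1-u/v)^{q-1}\,\nu(dv),\qquad u\ge0.$$

**Proof.** Put $\omega(v)=\int_0^\infty x^{-q}B''(v+x)\,dx$. Since $B$ is bounded, $B'(\infty)=0$. Fubini's theorem and the beta integral give

$$\frac{\sin\pi q}\pi\int_u^\infty(v-u)^{q-1}\omega(v)\,dv=\int_u^\infty B''(x)\,dx=-B'(u).$$

So we may take $\nu(dv)=\pi^{-1}\sin(\pi q)\,v^{q-1}\omega(v)\,dv$, provided that $\omega\ge0$.

By Taylor's formula with integral remainder,

$$\omega(v)=q(q+1)\int_0^\infty\frac{B(v+x)-B(v)-xB'(v)}{x^{2+q}}\,dx.$$

Let $\lambda=-A'(v)/A(v)\ge0$. Convexity and positivity imply $A(v+x)\ge A(v)(1-\lambda x)_+$. Hence the numerator is at least $B(v)\big[(1-\lambda x)_+^q-1+q\lambda x\big]$.

The integral of this lower bound is zero. This is obvious for $\lambda=0$, and otherwise scaling reduces it to $\lambda=1$. In that case

$$\int_\epsilon^\infty\frac{(1-x)_+^q-1+qx}{x^{2+q}}\,dx=\frac{(1-\epsilon)^{q+1}-1+(q+1)\epsilon}{(q+1)\,\epsilon^{q+1}}\longrightarrow0\qquad\text{as }\epsilon\to0.$$

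Therefore $\omega\ge0$. □
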